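# On the number of missing entries that break sparse subspace clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few missing entries suffice to create a false connection in SSC-LP, the equality-constrained form of sparse subspace clustering for incomplete data. We give a deterministic condition for failure and treat three cases under the Union of Subspaces (UoS) model. In Case I the subspaces span the ambient space, and a single missing entry in the whole data matrix is enough. In Case II a vanishing fraction of the points lose one entry each, and the probability that a given point has no false connection converges to an explicit Gaussian tail. In Case III the subspaces are independent, of dimension $d$ in $\mathbb R^n$, and we find the limiting probability that no false connection occurs. False connections appear at about $n^{1/2}d^{1/4}$ missing entries, even for orthogonal subspaces, and disappear again at order $n\log n$ missing entries.

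## I. Introduction

We consider sparse subspace clustering (SSC) [2] when the data are sampled element-wise. Wang, Aeron and Aggarwal [1] replaced the Lasso of [4] by a linear program, SSC-LP. They gave deterministic sufficient conditions for it to connect each point only to points of the same subspace. For complete data this property holds for all independent subspaces [2], and for random subspaces even when there are very many of them [3]. It is natural to ask how many entries can be removed before it is lost.

Later work gives guarantees for other algorithms. For random subspaces and unit-norm points, the Lasso versions of SSC tolerate on the order of $n/d$ missing entries *in every point* [5], [6]. Thresholding tolerates a number that is nearly linear in $n$ [7]. Tsakiris and Vidal [5] remark that an equality constraint is not the best choice for corrupted data, but none of these papers proves a converse for SSC-LP.

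In contrast to these sufficient conditions, we locate the onset of failure and obtain limit laws with exact constants. For spanning subspaces the tolerance of SSC-LP is zero. For independent subspaces, failure begins at a birthday threshold and ends at a coupon-collector threshold. Our results concern false connections, which are what the conditions of [1] exclude. We do not claim that the subsequent spectral clustering step fails.

The estimates on Gaussian polytopes in the Appendix are essentially known [8]–[10], and we include short proofs. The constraint-adding procedure in Case III is modelled on Clarkson's algorithm [11].

## II. Problem set-up

There are $L\ge2$ subspaces of dimension $d$ in $\mathbb R^n$, each containing $N_0$ points, and $N=LN_0$. A point of subspace $\ell$ is
$$x_j=U^{(\ell)}a_j,$$
where the $a_j\sim N(0,I_d)$ are independent. We let $n\to\infty$ and assume, for a fixed $\delta>0$, that
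$$n^\delta\le d\le n^{1-\delta},\qquad N_0\ge n^\delta d,\qquad N\le n^{1/\delta}.$$

The bases $U^{(\ell)}$ have rows of norm $1+o(1)$ and singular values $(1+o(1))\sqrt{n/d}$, uniformly. *Gaussian bases*, with independent $N(0,1/d)$ entries, have these properties with high probability. Up to scale, they give the data model used in the experiments of [1].

An incomplete point $j$ misses exactly one entry. We write $k_j$ for its row and $\xi_j=x_j(k_j)$ for the erased value. Under *sampling at rate $\varphi$*, each point is incomplete with probability $\varphi$ and $k_j$ is uniform, independently of everything else. Let $\Omega_j$ be the set of observed rows of point $j$, and $z_j$ the zero-filled point. For an incomplete point of subspace $\ell$ and any $\nu\in\mathbb R^n$,
$$\langle z_j,\nu\rangle=\langle a_j,U^{(\ell)\top}\nu\rangle-\xi_j\nu_{k_j}.\tag{1}$$
For a complete point the last term is absent.

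### A. The Algorithm: SSC-LP

Let $I_\Omega$ be the projection onto the coordinates in $\Omega$. The algorithm of [1] has two steps.

1. For each $i$, minimize $\|c\|_1$ subject to $z_i=\sum_{j\ne i}c_jI_{\Omega_i}z_j$.
2. Use the solutions as the columns of a matrix $\mathbf C$, and apply spectral clustering to $|\mathbf C|+|\mathbf C|^\top$.

Given the target $i$, the other points of its subspace are its *own* points, and the remaining points are *foreign*. Column $i$ is *good* if every minimizer is supported on own points, and *bad* if no minimizer is.

The dual program maximizes $\langle x_i,\nu\rangle$ over vectors $\nu$ supported on $\Omega_i$ with $|\langle z_j,\nu\rangle|\le1$ for all $j\ne i$. As in [1], [3], complementary slackness gives the following criterion.

**Certificate.** Suppose that $c$ is feasible and supported on own points, that $\nu$ is dual feasible with $\langle x_i,\nu\rangle=\|c\|_1$, and that $|\langle z_j,\nu\rangle|<1$ for all foreign $j$. Then column $i$ is good.

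**Notation.**

1. We put
$$t=\sqrt{2\log(N_0/d)},\qquad t_0=\sqrt{2\log N_0}.$$
Each of $t$, $t_0$ and $t_0-t$ is of order $\sqrt{\log n}$.
2. $Z$ is a standard normal variable and $\|\cdot\|$ is the Euclidean norm. The letters $\gamma,C$ denote positive constants, and $K$ denotes a quantity bounded by a fixed power of $\log n$. All three may change from line to line.
3. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability $O(n^{-A})$ for every fixed $A$. Polynomially many such events may be intersected.

The singular values of a $p\times q$ standard Gaussian matrix with $p\ge q$ lie within $\sqrt q+y$ of $\sqrt p$, except with probability $2e^{-y^2/2}$ [12]. A union bound shows that w.o.p.
$$\text{any }dn^{-\gamma}\text{ or fewer of the }a_j\text{ form a matrix with singular values }(1+o(1))\sqrt d.\tag{2}$$
Also, w.o.p. every entry of every $x_j$ is at most $K$ in modulus.

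## III. Analysis of the algorithm

### A. Case I: one missing entry

We begin with a deterministic statement. Fix a complete target $i$, and let $U$ be the basis of its subspace. Let $\lambda$ maximize $\langle a_i,\lambda\rangle$ subject to $|\langle a_j,\lambda\rangle|\le1$ for all *complete* own points $j$. An incomplete own point is *active* if $|\langle a_j,\lambda\rangle|>1$. Let
$$r_F=\min_{\|\nu\|=1}\ \max_{j\text{ foreign}}|\langle z_j,\nu\rangle|$$
be the in-radius, in $\mathbb R^n$, of the symmetric convex hull of the foreign points.

**Theorem 1.** *Assume that*

1. *the maximizer $\lambda$ exists and is unique;*
2. *the rows of $U$ in which no own point has a missing entry have rank $d$;*
3. *each active point $j$ has $\xi_j\neq0$ and is the only own point missing row $k_j$.*

*Define $w\in\mathbb R^n$ by*
$$w_{k_j}=\frac{\langle a_j,\lambda\rangle-\operatorname{sign}\langle a_j,\lambda\rangle}{\xi_j}\quad\text{for active }j,$$
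*with all other entries zero. Then some minimizer is supported on own points if and only if some dual feasible $\nu$ has $U^\top\nu=\lambda$. In particular, column $i$ is bad if*
$$r_F\,\|w\|>1.\tag{3}$$

*Proof.* Consider the dual program with the own constraints only. By (1), its value is at most $\langle a_i,\lambda\rangle$, and equality forces $U^\top\nu=\lambda$.

This value is attained. Set $\nu=w$ on the rows where an own point has a missing entry, and use assumption 2 to choose the other entries so that $U^\top\nu=\lambda$. By (1) and assumption 3, all own constraints hold.

Some minimizer is supported on own points exactly when adding the foreign points leaves the optimal value unchanged. By strong duality this gives the first claim.

If $\nu$ is dual feasible and $U^\top\nu=\lambda$, then (1) gives $|\nu_{k_j}|\ge|w_{k_j}|$ for every active $j$. Hence $1\ge r_F\|\nu\|\ge r_F\|w\|$. ∎

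**Theorem 2.** *Suppose that $\sum_{\ell'\ne\ell}U^{(\ell')}U^{(\ell')\top}\succeq\gamma L\,I_n$ for every $\ell$. Erase one entry of the data matrix, at a position chosen independently of the data. Then, with probability tending to one, at least $d^{1-o(1)}$ columns are bad.*

*Gaussian bases with $(L-1)d\ge2n$ satisfy the hypothesis w.o.p. For these bases, w.o.p. all columns are good before the erasure.*

*Proof.* Let $j$ be the incomplete point, and consider targets $i\neq j$ in its subspace. For each unit vector $\nu$, some foreign basis has $\|U^{(\ell')\top}\nu\|^2\ge\gamma$. Lemma 1(a) in the Appendix then gives $r_F\ge\gamma t$ w.o.p.

The assumptions of Theorem 1 hold almost surely. Indeed, uniqueness is part of Lemma 1(c), and each row of $U$ has norm below the least singular value of $U$. The resulting vectors $\lambda_i$ do not depend on $a_j$.

Fix a small $\varepsilon>0$ and form disjoint groups of $\lceil(N_0/d)^{1+3\varepsilon}\rceil$ targets. There are at least $d^{1-C\varepsilon}$ groups. By Lemma 1(d), each group contains an $i$ with $|\langle a_j,\lambda_i\rangle|\ge1+\varepsilon$ with probability $1-o(1)$. By Markov's inequality, at least half of the groups do so with probability $1-o(1)$.

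For all such targets, $r_F\|w\|\ge\gamma\varepsilon t/|\xi_j|$. This tends to infinity in probability, because $\xi_j$ has bounded variance. So (3) holds, and $\varepsilon$ was arbitrary.

For Gaussian bases the hypothesis follows from the singular value bound. With complete data, take $\nu=U(U^\top U)^{-1}\lambda$. This vector is independent of the foreign points and has norm at most $\sqrt{d/n}$ w.o.p. Its inner products with them are therefore at most $K\sqrt{d/n}=o(1)$, and the certificate applies. ∎

**Implications of Theorems 1 and 2:**

1. An active point would lower the $\ell_1$ cost, but zero-filling has moved it off its subspace. The linear program cancels this error with foreign points whenever doing so is cheap enough.
2. In the sufficient conditions of [1], a large in-radius of the own points helps. In (3), a large in-radius of the foreign points hurts.
3. No guarantee that only bounds the number of missing entries from above, as in [5], [6], can hold for SSC-LP in this setting.

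### B. Case II: a vanishing fraction of incomplete points

We next determine when a typical column fails. For random subspaces, condition (3) is asymptotically necessary for failure as well as sufficient. Put $t_1=\sqrt{2\log(N/n)}$.

**Theorem 3.** *Let the bases be Gaussian, with $Ld\ge n^{1+\delta}$ and $N_0\le n^{1-\delta}d$. Sample at a rate $\varphi$ such that*
$$\varphi\,d\,t_1/t^2\to x\in(0,\infty).$$
*Then, for any given column,*
$$\mathbb P(\text{good})\to\mathbb P(|Z|>x),\qquad \mathbb P(\text{bad})\to\mathbb P(|Z|<x).$$

*Proof.* Here $\varphi d$ is of order $\sqrt{\log n}$. With probability $1-o(1)$ the target is complete and has $(1+o(1))\varphi N_0\le Kn^{1-\delta}$ incomplete own points.

**Step 1: the law of $\|w\|$.** Put $\tau=1/\|\lambda\|$. Lemma 1(c) gives $\mathbb P(|Z|>\tau)=(1+o(1))d/N_0$ in probability. Thus $\tau/t\to1$, and the number $R$ of active points is $(1+o(1))\varphi d$.

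An active point shares its row with another incomplete own point with probability at most $Kn^{-\delta}$. So Theorem 1 applies with probability $1-o(1)$.

Given $U$, $\lambda$ and $R$, the active points are independent and identically distributed. For one of them, put
$$H=\tau\langle a_j,\lambda\rangle,\qquad Y=\tau(|H|-\tau),\qquad\text{so that}\qquad |w_{k_j}|=\frac{Y}{\tau^2|\xi_j|}.$$
The variable $H$ is a standard normal conditioned on $|H|>\tau$. Hence $Y$ converges to a standard exponential variable, and $\mathbb P(Y>y)\le e^{-y}$.

Since $U$ is independent of $\lambda$, w.o.p. all its rows $u_k$ satisfy $|\langle u_k,\tau\lambda\rangle|\le K/\sqrt d$. Given $H$ and $k_j$, the value $\xi_j$ is therefore normal with mean $O(K|H|/\sqrt d)$ and variance $1+o(1)$. Let $\psi$ be its conditional density. For $\alpha>0$, the substitution $\xi_j=Yv/R$ and dominated convergence give
$$R\Big(1-\mathbb E\,e^{-\alpha Y^2/(R\xi_j)^2}\Big)=\mathbb E\Big[Y\int_{\mathbb R}(1-e^{-\alpha/v^2})\,\psi(Yv/R)\,dv\Big]\to\frac{2\sqrt{\pi\alpha}}{\sqrt{2\pi}}=\sqrt{2\alpha}.$$
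The Laplace transform of $\tau^4\|w\|^2/R^2$ thus tends to $e^{-\sqrt{2\alpha}}$, which is that of $1/Z^2$. Consequently
$$t_1\|w\|\to x/|Z|\quad\text{in distribution.}\tag{4}$$

**Step 2: the column is bad if $t_1\|w\|>1+\varepsilon$.** Fix a small $\varepsilon>0$. W.o.p. the average of $U^{(\ell')}U^{(\ell')\top}$ over every set of $\lceil(L-1)/2\rceil$ foreign subspaces is at least $(1-\varepsilon)I_n$. Indeed, each set fails with probability at most $e^{-\gamma Ld}$, and there are at most $2^L$ sets. So for every $\nu$, at least half of the foreign subspaces have $\|U^{(\ell')\top}\nu\|^2\ge(1-\varepsilon)\|\nu\|^2$.

Condition on the bases and on the sampling pattern, which w.o.p. leaves at least $0.9N_0$ complete points in each subspace. Take a fixed $\nu$ with $\|\nu\|\ge(1+\varepsilon)/t_1$. At least $N/5$ complete foreign points then violate $|\langle x_j,\nu\rangle|\le1$ independently, each with probability at least $n^{1+\gamma}/N$.

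The constraints of the complete foreign points define a bounded polytope. Each vertex is determined by $n$ points and their signs. So the probability that some vertex has norm at least $(1+\varepsilon)/t_1$ is at most
$$(2N)^n\exp\big(-(N/5-n)\,n^{1+\gamma}/N\big)=o(1).$$
Hence $r_F\ge t_1/(1+\varepsilon)$, and (3) applies.

**Step 3: the column is good if $t_1\|w\|<1-\varepsilon$.** Let $S$ be the set of rows of the active points, so $|S|\le K$. Let $f$ be the least-norm vector that vanishes on $S$ and has $U^\top(w+f)=\lambda$. Then $\|f\|\le K\sqrt{d/n}$. We construct a certificate
$$\nu=w+f+\beta,\qquad \beta\in E:=\{\beta:U^\top\beta=0,\ \beta_S=0\},\qquad\|\beta\|\le n^{-\gamma}.$$

Any such $\nu$ satisfies the constraints of the complete own points and of the active points. The expected number of inactive incomplete own points with $|\langle a_j,\lambda\rangle|>1-\log^{-2}n$ is $O(\varphi d\,t^2/\log^2n)=o(1)$. For all other inactive points, the last term in (1) is at most $Kn^{-\gamma}$. So, with probability $1-o(1)$, all own constraints hold.

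For foreign $j$, put $h_j=\langle z_j,w\rangle$. This is a linear function of $a_j$ that involves only the rows $S$ of the corresponding basis. Given the bases, its variance is w.o.p. at most $(1+o(1))\|w\|^2$. Let
$$J=\{j\text{ foreign}:|h_j|>1-\varepsilon/2\},$$
and let $J_{\ell'}$ be the part of $J$ in subspace $\ell'$. Points belong to $J$ independently, each with probability at most $n^{1-\gamma}/N$. Thus w.o.p.
$$|J|\le n^{1-\gamma},\qquad |J_{\ell'}|\le 2n/L+K\le dn^{-\gamma}.$$

Let $P_E$ be the projection onto $E$, and note that $\dim E\geq n/2$. The matrices $G_{\ell'}=P_EU^{(\ell')}$ are Gaussian on $E$, and are independent of all the $a_j$ and $h_j$. Let $O_{\ell'}$ be an orthonormal basis of $\operatorname{span}\{a_j:j\in J_{\ell'}\}$. The concatenation of the matrices $G_{\ell'}O_{\ell'}$ is Gaussian, with least singular value at least $\gamma\sqrt{n/d}$ w.o.p. By (2), the matrix with columns $P_Ex_j$, $j\in J$, has least singular value at least $\gamma\sqrt n$.

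Let $\beta\in E$ be the least-norm solution of
$$\langle x_j,\beta\rangle=-h_j\qquad(j\in J).$$
Then $\|\beta\|\le K\sqrt{|J|/n}\le n^{-\gamma}$.

It remains to bound the effect of $\beta$ outside $J$. By (2), the component of $U^{(\ell')\top}\beta$ in the range of $O_{\ell'}$ has norm at most $K\sqrt{|J_{\ell'}|/d}$. The orthogonal component involves a part of $G_{\ell'}$ that is independent of $\beta$, so w.o.p. it has norm at most $2\|\beta\|$. Hence $\|U^{(\ell')\top}\beta\|\le n^{-\gamma}$.

For $j\notin J$, the vector $\beta$ depends on $a_j$ only through the single component that determines $h_j$. That component is at most $K$ w.o.p., and the rest of $a_j$ is an independent Gaussian vector. Therefore $|\langle x_j,\beta\rangle|\le Kn^{-\gamma}$.

Finally, $|\langle z_j-x_j,\beta\rangle|\le K\|\beta\|$ and $|\langle z_j,f\rangle|\le K\|f\|$ for all foreign $j$, w.o.p. So every foreign point has $|\langle z_j,\nu\rangle|\le1-\varepsilon/2+o(1)$. The certificate applies, with $c$ the optimal representation by complete own points.

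The theorem follows from (4) by letting $\varepsilon\to0$. ∎

**Implications of Theorem 3:**

1. The typical column fails when a fraction of order $\sqrt{\log n}/d$ of the points each lose one of their $n$ entries.
2. The transition is gradual. The reason is that $\|w\|$ is dominated by the few active points whose erased values are closest to zero.

### C. Case III: independent subspaces

When the subspaces are independent and span only a small part of $\mathbb R^n$, complete foreign points cannot cancel an error in one coordinate. A foreign point that misses the *same* coordinate can.

Let $L$ be fixed, and let
$$\mu=\varphi N_0/n$$
be the expected number of missing entries per row in each subspace. Let $\chi$ be the norm of a standard Gaussian vector whose dimension is Poisson with mean $\mu$. Let $m_L(\mu)$ be the expected maximum of $L-1$ independent copies of $\chi$. Define
$$\sigma=\frac{t_0-t}{\sqrt d},\qquad \Lambda=\sqrt{2/\pi}\;\sigma\,nL\,\mu e^{-\mu}\,m_L(\mu).$$

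**Theorem 4.** *Let $W=[U^{(1)},\dots,U^{(L)}]$ satisfy $W^\top W\succeq\gamma(n/d)I$. Suppose that $d\le n^{1/3}$, $\varphi d\le n^{-\delta}$ and $\mu\le(\log n)^C$. Then, under sampling at rate $\varphi$,*
$$\mathbb P(\text{all columns are good})=e^{-\Lambda}+o(1).$$

*Proof.* The *cell* $(\ell,k)$ consists of the points of subspace $\ell$ that miss row $k$. The law $\mathrm{Bin}(N_0,\varphi)$ is within total variation distance $\varphi$ of the Poisson law with the same mean [13]. We may therefore assume that the cell sizes are independent Poisson variables with mean $\mu$. W.o.p. each cell has at most $K$ points, and each subspace has at most $2\varphi N_0+K$ incomplete points.

Let $\xi^{\ell,k}$ be the vector of erased values in a cell, and let $A^{\ell,k}$ have the corresponding $a_j$ as columns. A cell is *lonely* if it has exactly one point. Put
$$X(\ell,k)=\max_{\ell'\ne\ell}\|\xi^{\ell',k}\|.$$
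The *score* of a lonely cell is
$$s(\ell,k)=\frac{|\xi^{\ell,k}|}{\sigma X(\ell,k)}\in(0,\infty].$$
Also put $\theta=t_0/t-1$. This is bounded above and below by positive constants, and $\theta/\sigma=\sqrt d/t$.

**Step 1: reduction to scores.** Fix $0\le y<y'$. The modulus of an erased value has density $\sqrt{2/\pi}+o(1)$ near zero. So the expected number of lonely cells with score in $[y,y']$ is $(1+o(1))(y'-y)\Lambda$. This is unchanged if we also require $X\ge1/\log n$, since $\mathbb EX\ge\gamma\,\mathbb P(X>0)$.

The rows are independent. Each contains at most one such cell, and does so with probability $o(1)$. Thus the probability that there is no such cell is $e^{-(y'-y)\Lambda}+o(1)$.

Passing to a subsequence, assume that $\Lambda$ converges in $[0,\infty]$. It suffices to show that, for each small $\varepsilon>0$, the following hold with probability $1-o(1)$.

- **(F)** If some lonely cell has score in $[\varepsilon,1-\varepsilon]$ and $X\ge1/\log n$, then some column is bad.
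- **(S)** If $\Lambda$ is bounded and all scores exceed $1+\varepsilon$, then all columns are good.

Both parts use the following construction. Let $w$ be supported on a set $R$ of at most $K$ rows, and let $\lambda^{(1)},\dots,\lambda^{(L)}\in\mathbb R^d$ have norm at most one. There is an $f$ vanishing on $R$ such that
$$U^{(\ell)\top}(w+f)=\lambda^{(\ell)}\ \text{ for all }\ell,\qquad \|f\|_\infty\le C\frac dn\,(1+\|w\|_1).\tag{5}$$
To see this, take the least-norm solution. The rows of $W$ have bounded norm, and deleting $K$ of them preserves the lower bound on $W^\top W$ up to a constant.

We say that point $j$ is *near* $\lambda$ if $|\langle a_j,\lambda\rangle|>1-1/\log n$.

**Step 2: proof of (F).** Condition on the sampling pattern and on all erased values. Choose a cell $(\ell,k)$ as in (F). Let $j$ be its point, and let $\ell'$ attain the maximum in $X=X(\ell,k)$.

For each complete point $i$ of subspace $\ell$, let $\lambda_i$ be the dual vector computed from the other complete own points, as in Case I. These vectors are independent of the incomplete points. The conditioning fixes one component of each incomplete point's coefficient vector, along a row of $U^{(\ell)}$. By Lemma 1(d), resampling this component changes its inner products with all the $\lambda_i$ by at most $K/\sqrt d$.

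Choose $i$ to maximize $|\langle a_j,\lambda_i\rangle|$. Lemma 1(d) gives
$$|\langle a_j,\lambda_i\rangle|=1+\theta+o(1).$$
By Lemma 1(a), the probability that any other incomplete own point is near $\lambda_i$ is at most $(2\varphi N_0+K)Kd/N_0=o(1)$.

Let $w$ be supported on row $k$, with $\xi_jw_k=\langle a_j,\lambda_i\rangle$. Since $|\xi_j|\ge\varepsilon\sigma/\log n$, we have $|w_k|\le K\sqrt d$. Apply (5) with $\lambda^{(\ell)}=\lambda_i$ and the other vectors zero. Then $\|f\|_\infty\le Kn^{-1/2}$, so $w+f$ satisfies all own constraints. The program restricted to own points therefore has value exactly $\langle a_i,\lambda_i\rangle$.

Suppose that column $i$ is not bad. As in Theorem 1, some dual feasible $\nu$ has $U^{(\ell)\top}\nu=\lambda_i$. The constraint of point $j$ gives
$$|\nu_k|\ge(\theta-o(1))/|\xi_j|.$$
Put $\lambda'=U^{(\ell')\top}\nu$. By Lemma 1(a), the complete points of subspace $\ell'$ force $\|\lambda'\|\le(1+o(1))/t$. The constraints of the cell $(\ell',k)$ read
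$$\|(A^{\ell',k})^\top\lambda'-\xi^{\ell',k}\nu_k\|_\infty\le1.$$
By (2), they imply $X|\nu_k|\le(1+o(1))\sqrt d/t$. Together with $\theta/\sigma=\sqrt d/t$, the two bounds on $|\nu_k|$ give $s(\ell,k)\ge1-o(1)$, a contradiction.

**Step 3: very small cells are absent.** From now on $\Lambda$ is bounded. Since $m_L(\mu)\ge\gamma\min(1,\mu)$, we have
$$n\mu e^{-\mu}\min(1,\mu)\le C\sqrt d,\qquad\text{and hence}\qquad n\mu e^{-\mu}\le Cn^{1/2}d^{1/4}.$$

An erased value has modulus at most $y$ with probability at most $y$. Let $\mu y\le1$. A cell is nonempty with $\|\xi^{\ell,k}\|\le y$ with probability at most $2\mu ye^{-\mu}$. It has two or more points and $\|\xi^{\ell,k}\|\le y$ with probability at most $\mu^2y^2e^{-\mu}$. Independently, $\mathbb P(X(\ell,k)>0)\le L\min(1,\mu)$. Union bounds give, with probability $1-o(1)$,
$$\|\xi^{\ell,k}\|\ge\frac1{n^{1/2}d^{1/4}\log n}\quad\text{for every nonempty cell},\tag{6}$$
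$$\|\xi^{\ell,k}\|\ge d^{-1/3}\quad\text{for every cell with two or more points and }X(\ell,k)>0.\tag{7}$$

**Step 4: the own part of the certificate.** Fix a target $i$ in subspace $\ell$. If $i$ is complete, ignore all references to $k_i$. For a set $T$ of rows not containing $k_i$, let $\lambda(T)$ maximize $\langle a_i,\lambda\rangle$ subject to two families of constraints:

- $|\langle a_j,\lambda\rangle|\le1$ for the own points that are complete or miss row $k_i$;
- for each $k\in T$, there is a $w_k$ with
$$\|(A^{\ell,k})^\top\lambda-\xi^{\ell,k}w_k\|_\infty\le1.\tag{8}$$

The feasible set is a polytope independent of $a_i$, so the maximizer is almost surely unique. By duality, its value is $\|c\|_1$ for some $c$, supported on the points that occur in these constraints, such that $\sum_jc_ja_j=a_i$ and $\sum_{j\in(\ell,k)}c_j\xi_j=0$ for all $k\in T$. This $c$ is feasible for SSC-LP.

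Start with $T=\emptyset$. While some row $k\notin T\cup\{k_i\}$ has a point of the cell $(\ell,k)$ near $\lambda(T)$, add such a row to $T$. Take the first one with a non-lonely cell whenever there is one. Call the final set $S$, and put $\lambda=\lambda(S)$. For a lonely cell, (8) places no restriction on $\lambda$. Hence *$\lambda$ does not depend on the points $j\ne i$ of lonely cells*.

For fixed $T$, the vector $\lambda(T)$ is independent of the points in the rows not yet added. Sum over sequences of $m$ points in distinct rows and use Lemma 1(a). On the event of that lemma, the procedure makes $m$ steps with probability at most
$$\big((2\varphi N_0+K)Kd/N_0\big)^m\le(Kn^{-\delta})^m.$$
So $|S|\le\log n$ w.o.p.

For $k\in S$, let $w_k$ be the solution of (8) of least modulus, and set $w=0$ outside $S$. We claim that w.o.p.
$$|w_k|\le K/\|\xi^{\ell,k}\|\qquad(k\in S).\tag{9}$$

To prove this, fix $T\ni k$. Write $A=A^{\ell,k}$, $\xi=\xi^{\ell,k}$ and $\hat\xi=\xi/\|\xi\|$, and let $u$ be row $k$ of $U^{(\ell)}$. Given $\xi$,
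$$A=u\xi^\top/\|u\|^2+G,$$
where the columns of $G$ are independent standard Gaussian vectors in $u^\perp$. The restriction that (8) places on $\lambda$ depends on $G$ only through $G(I-\hat\xi\hat\xi^\top)$, which is independent of $G\hat\xi$. Hence $G\hat\xi$ is independent of $\lambda(T)$.

A Gaussian tail bound, with a union bound over all $T$ of size at most $\log n$, now gives $|\langle A\hat\xi,\lambda\rangle|\le K$ w.o.p. Taking the inner product of the vector in (8) with $\hat\xi$ proves (9).

**Step 5: the effect on foreign points.** Fix $\ell'\ne\ell$. Let $F$ be the set of points of subspace $\ell'$ that miss a row of $S$, and put $b=(\xi_jw_{k_j})_{j\in F}$. Then $|F|\le K$ and
$$\|b\|^2\le\sum_{k\in S}X(\ell,k)^2w_k^2.$$

By (7) and (9), the non-lonely cells contribute at most $Kd^{2/3}=o(\sigma^{-2})$ to this sum. A lonely cell with point $j$ and score $s$ contributes
$$\frac{(|\langle a_j,\lambda\rangle|-1)_+^2}{\sigma^2s^2}.\tag{10}$$
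By (9), the lonely cells with score above a sufficiently large power $K_1$ of $\log n$ contribute $o(\sigma^{-2})$ in total.

Let $J$ be the set of own points in lonely cells of score at most $K_1$. The expected number of all such cells is $O(K_1\Lambda)$. So, with probability $1-o(1)$, we have $|J|\le K$ for every target. These points have $|\xi_j|\le K/\sqrt d$, and $\lambda$ does not depend on them. Given $\lambda$ and all erased values, it follows that
$$|\langle a_j,\lambda\rangle|\le|Z_j|/t'+K/\sqrt d\qquad(j\in J),$$
where the $Z_j$ are independent standard normal variables and $t'=(1-o(1))t$.

Fix $\varepsilon'>0$ and a large integer $q$. More than $q$ of the $|Z_j|$ exceed $t'$ with probability at most $(Ke^{-t'^2/2})^q=o(1/N)$. Some subvector with at most $q$ coordinates has norm above $t_0+\varepsilon't$ with probability at most
$$Ke^{-(t_0+\varepsilon't)^2/2}\le N_0^{-1}n^{-\gamma}=o(1/N).$$

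The cube $[-t',t']^q$ contains the ball of radius $t'$. Outside these two events, we therefore have
$$\Big(\sum_{j\in J}(|Z_j|-t')_+^2\Big)^{1/2}\le t_0+\varepsilon't-t'.$$
Since $\varepsilon'$ is arbitrary, the numerators in (10), summed over $J$, are at most $(\theta+o(1))^2$. This holds simultaneously for all targets with probability $1-o(1)$. If all scores exceed $1+\varepsilon$, we obtain
$$\|b\|\le\frac{\theta+o(1)}{(1+\varepsilon)\sigma}=\frac{1+o(1)}{1+\varepsilon}\cdot\frac{\sqrt d}{t}.\tag{11}$$

**Step 6: proof of (S).** Let $v\in V=\operatorname{span}\{a_j:j\in F\}$ solve $\langle a_j,v\rangle=b_j$ for $j\in F$. By (2) and (11), $\|v\|\le(1+o(1))/((1+\varepsilon)t)$.

The pair $(v,V)$ is independent of the other points of subspace $\ell'$. Apply Lemma 1(b) to those points, with $\varepsilon/4$ in place of $\varepsilon$, and rescale. W.o.p. this gives a vector $\lambda^{(\ell')}$ of norm at most one with
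$$\langle a_j,\lambda^{(\ell')}\rangle=\xi_jw_{k_j}\quad(j\in F),\qquad|\langle a_j,\lambda^{(\ell')}\rangle|\le1-\varepsilon/2\quad(j\notin F).$$
If $b=0$, take $\lambda^{(\ell')}=0$.

Do this for every $\ell'\ne\ell$. Put $\lambda^{(\ell)}=\lambda$, and apply (5) with $R=S\cup\{k_i\}$. By (6) and (9),
$$\|f\|_\infty\le Kd^{5/4}n^{-1/2}\le Kn^{-1/12}.$$
The vector $\nu=w+f$ is supported on $\Omega_i$, and (1) gives the following.

- Own points that are complete, or that miss a row of $R$, satisfy their constraints by construction.
- The other own points are not near $\lambda$, so $|\langle z_j,\nu\rangle|\le1-1/\log n+Kn^{-1/12}<1$.
- Foreign points that miss a row of $S$ have $\langle z_j,\nu\rangle=0$.
- The other foreign points have $|\langle z_j,\nu\rangle|\le1-\varepsilon/2+o(1)$.

Finally, $\langle x_i,\nu\rangle=\langle a_i,\lambda\rangle=\|c\|_1$ for the vector $c$ of Step 4. The certificate shows that column $i$ is good, and this holds for all $i$ simultaneously. ∎

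**Implications of Theorem 4:**

1. *Onset of failure.* Let $M=nL\mu$ be the expected total number of missing entries. As $\mu\to0$ we have $m_L(\mu)\sim(L-1)\mu\sqrt{2/\pi}$. Put
$$M_1=\left(\frac{\pi\,n\sqrt d}{2(1-1/L)(t_0-t)}\right)^{1/2}.$$
If $M/M_1\to y$, all columns are good with probability tending to $e^{-y^2}$.

2. *End of failure.* As $\mu\to\infty$ we have $m_L(\mu)\sim\sqrt\mu$. If
$$\mu=\log\big(\sqrt{2/\pi}\,\sigma nL\big)+\tfrac32\log\log(n/\sqrt d)+y,$$
the same probability tends to $\exp(-e^{-y})$. Thus success returns at $M\sim nL\log(n/\sqrt d)$. Further erasures help because they give a lonely point a partner in its own subspace.

3. *Independent erasures.* If $N_0\ge n^{2+\delta}$, the hypothesis on $\varphi d$ holds throughout, and $N\varphi^2\to0$. Our sampling model is then within total variation distance $o(1)$ of erasing each entry independently with probability $\varphi/n$. Both laws therefore hold for that model too.

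4. *Angles play no role.* The quantity $\Lambda$ does not involve the affinities between the subspaces. Mutually orthogonal subspaces that satisfy our assumptions fail in exactly the same window as random ones.

## IV. Conclusions

We determined how few missing entries cause false connections in SSC-LP. One entry suffices for well-spanning subspaces. For random spanning subspaces, a typical column fails when a fraction of order $\sqrt{\log n}/d$ of the points are incomplete. For independent subspaces, failure begins at order $n^{1/2}(d/\log n)^{1/4}$ missing entries and ends at $(1+o(1))\,nL\log(n/\sqrt d)$, with explicit limit laws at both ends.

The results are asymptotic and require $d$ to grow as a power of $n$. They do not cover fixed $d$ or patterns in which points miss several entries.

## V. Appendix

The order of the in-radius in part (a) below goes back to Gluskin [8]. The constant in (a) and (b) is the one familiar from minimum $\ell_1$-norm interpolation [9]. Part (c) is the Beta law of Campi and Garatti [10].

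**Lemma 1.** *Let $a_1,\dots,a_m\sim N(0,I_d)$ be independent, with $N_0/2\le m\le N_0$. Put*
$$Q=\{\lambda:|\langle a_j,\lambda\rangle|\le1\text{ for all }j\},\qquad p(\lambda)=\mathbb P(|Z|\,\|\lambda\|>1).$$

*(a) W.o.p. every $\lambda\in Q$ satisfies*
$$\|\lambda\|\le(1+o(1))/t\qquad\text{and}\qquad\mathbb P\big(|Z|\,\|\lambda\|>1-2/\log n\big)\le Kd/N_0.$$

*(b) Fix $\varepsilon\in(0,1/2)$, a subspace $V$ of dimension at most $K$, and a unit vector $v\in V$. W.o.p. some $\lambda\in Q$ has projection $v/((1+\varepsilon)t)$ onto $V$.*

*(c) For fixed $a\ne0$, the maximizer $\lambda$ of $\langle a,\cdot\rangle$ over $Q$ is almost surely unique, and $p(\lambda)\sim\mathrm{Beta}(d,m-d+1)$. In particular, $mp(\lambda)/d\to1$ in probability.*

*(d) Let $\lambda_i$ maximize $\langle a_i,\cdot\rangle$ subject to all the constraints except the $i$th. For a fixed unit vector $u$, w.o.p. $|\langle u,\lambda_i\rangle|\le K/\sqrt d$ for all $i$. For a fixed index set $I$ with $|I|\to\infty$ and an independent $a\sim N(0,I_d)$,*
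$$\max_{i\in I}|\langle a,\lambda_i\rangle|=(1+o(1))\sqrt{2\log|I|}\,/\,t\quad\text{in probability.}$$

*Proof.* (a) The norm attains its maximum over $Q$ at a vertex, and a vertex is determined by $d$ points and their signs. So some $\lambda\in Q$ has $p(\lambda)>y$ with probability at most $(2m)^d(1-y)^{m-d}$. Take $y=d\log^2n/N_0$. W.o.p. every $\lambda\in Q$ then has $\|\lambda\|\le1/\tau$, where $\mathbb P(|Z|>\tau)=y$ and hence $\tau=(1+o(1))t$. Since $\tau^2=O(\log n)$, replacing $\tau$ by $(1-2/\log n)\tau$ changes the Gaussian tail by a bounded factor.

(b) Put $h_j=\langle a_j,v\rangle$, and let $b_j$ be the projection of $a_j$ onto $V^\perp$. The $b_j$ are independent of the $h_j$. W.o.p. the set $J=\{j:|h_j|>(1+\varepsilon/2)t\}$ has at most $dn^{-\gamma}$ elements.

Let $\beta\in V^\perp$ be the least-norm solution of $\langle b_j,\beta\rangle=-h_j$ for $j\in J$. The singular value bound gives $\|\beta\|\le K\sqrt{|J|/d}$. For $j\notin J$, the vector $b_j$ is independent of $\beta$, so w.o.p. $|\langle b_j,\beta\rangle|\le K\|\beta\|=o(1)$. Thus $(v+\beta)/((1+\varepsilon)t)\in Q$.

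(c) For a set $B$ of $d$ indices, write $a=\sum_{j\in B}c_ja_j$. Almost surely every $c_j$ is nonzero. Let $\lambda_B$ solve $\langle a_j,\lambda_B\rangle=\operatorname{sign}c_j$ for $j\in B$. Almost surely no other constraint holds with equality at $\lambda_B$.

By complementary slackness, exactly one $B$ has $\lambda_B\in Q$, and this $\lambda_B$ is the unique maximizer. This is true for every sample size $m\ge d$, so
$$\binom md\,\mathbb E(1-p(\lambda_B))^{m-d}=1.$$
Using the same identity with $m+r$ points, we obtain
$$\mathbb E(1-p(\lambda))^r=\binom md\,\mathbb E(1-p(\lambda_B))^{m-d+r}=\binom md\Big/\binom{m+r}d.$$
These are the moments of $\mathrm{Beta}(m-d+1,d)$. The last claim follows because $d\to\infty$.

(d) The law of $\lambda_i$ is rotation invariant, and $\|\lambda_i\|\le1$ w.o.p. This gives the first claim.

By (a), $t\|\lambda_i\|\le1+o(1)$. By (b), $t\langle\lambda_i,a_i/\|a_i\|\rangle\ge1-o(1)$. Hence $t\lambda_i=a_i/\|a_i\|+o(1)$, uniformly in $i$. Given the $\lambda_i$, the Gaussian variables $t\langle a,\lambda_i\rangle$ therefore have variances $1+o(1)$ and pairwise covariances $o(1)$.

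A union bound gives the upper estimate for their maximum. The Sudakov–Fernique comparison with independent variables, followed by Gaussian concentration, gives the lower estimate. ∎
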